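# Defensive Approachability: Optimal Rates for Every Convex Set under Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a learner can approach a convex set in a finite repeated game when it observes only random signals of its opponent's moves. Perchet (2011a) characterized the approachable sets, and Kwon and Perchet (2017) found the optimal rates for polytopes. We show that the same rates hold for every approachable closed convex set, with no logarithmic loss: $T^{-1/3}$ in general, and $T^{-1/2}$ when the signals do not depend on the learner's action. The constant is independent of the target, the norm, and the dimension of the payoffs. Our algorithm applies the Defensive Generation method of Farina and Perdomo (2026) to outcomes that are never observed, with tests taken from the dual of a linear program. For polytopes, it runs in time polynomial in the size of the game. For two second-order cone constraints, no polynomial-time algorithm exists unless $\mathsf{NP}\cap\mathsf{coNP}\subseteq\mathsf{BPP}$.

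## 1 Introduction

Approachability describes the goal of a repeated game by a set. A learner receives vector payoffs and wants their average to converge to a convex target, whatever Nature does. When Nature's moves are observed, Blackwell (1956) showed that every approachable convex set can be approached at rate $T^{-1/2}$. The shape of the set plays no role.

Under partial monitoring, the learner sees a random signal in place of Nature's move, and it may never learn its own payoff. Perchet (2011a) identified the approachable convex sets in this model, but the exponent in his rate deteriorates with the size of the game. Mannor, Perchet and Stoltz (2014) obtained the rate $T^{-1/5}$ for polytopes, and Kwon and Perchet (2017) improved it to the optimal $T^{-1/3}$. Both constructions depend on the facets of the target, so they degrade when polytopes are used to approximate a curved set. To our knowledge, the optimal rate for general convex sets has remained open.

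We settle this question by showing that curved targets can be approached as quickly as polytopes.

The main tool comes from work on generative models. Farina and Perdomo (2026) use expected variational inequalities (EVIs) to produce, online, a model of an arbitrary sequence that passes a prescribed family of tests. The tests may depend on the model, even discontinuously. Our learner generates such a model of Nature's hidden move and plays an action that would be safe if the model were true. It cannot check the model against the outcomes. We show that it suffices to pass certain tests that can be estimated from the signals.

### 1.1 Overview of Contributions

A game has finite sets $I$ of actions, $J$ of outcomes, and $\Sigma$ of signals. In round $t$, the learner picks $i_t\in I$ and Nature simultaneously picks $j_t\in J$. Nature may use the entire past, including the learner's earlier random draws. The learner observes only a signal $\sigma_t\sim H(\cdot\mid i_t,j_t)$.

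The payoff $r(i_t,j_t)$ lies in the unit ball of a normed space. Both $H$ and $r$ are known. We extend functions on $I\times J$ bilinearly to mixed actions and write $\bar r_T=\frac1T\sum_{t\le T}r(i_t,j_t)$.

For nonempty $A\subseteq I$ and $y,\mu\in\Delta(J)$, write $y\sim_A\mu$ if every action in $A$ has the same signal distribution under $y$ as under $\mu$.

**Definition 1.** A *response* for a closed convex set $C$ assigns to each $\mu\in\Delta(J)$ a mixed action $x(\mu)\in\Delta(I)$ and a nonempty set $A(\mu)\subseteq I$ such that
$$r(x(\mu),y)\in C\qquad\text{for all }y\sim_{A(\mu)}\mu .$$
For $\rho>0$, the response is *$\rho$-revealing* if $x(\mu)$ always puts mass at least $\rho$ on each action in $A(\mu)$.

Perchet (2011a) proved that $C$ is approachable if and only if it has a response with $A(\mu)=I$. If the signals do not depend on the action, we may instead let $A(\mu)$ consist of one most likely action of $x(\mu)$. The response is then $1/|I|$-revealing.

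**Theorem 1 (Informal).** *There is a constant $M$, depending only on the signal structure $H$, such that for every approachable closed convex set $C$ the learner can guarantee*
$$\mathbb E\,\mathrm{dist}(\bar r_T,C)\le 260\,M\,T^{-1/3}\qquad\text{for all }T.$$
*If $C$ has a $\rho$-revealing response, the learner can guarantee $260\,M(\rho T)^{-1/2}$. In both cases the distance converges to zero almost surely.*

Both exponents are optimal already for orthants. The first follows from the $\Omega(T^{2/3})$ regret lower bound of Cesa-Bianchi, Lugosi and Stoltz (2006), and the second from the $\Omega(\sqrt T)$ bound for two experts.

The shape of the target does matter for computation.

**Theorem 2 (Informal).** *If $C$ is given by $m$ linear inequalities, round $t$ of the algorithm takes time polynomial in $m$, $\log t$, and the size of the game. If $C$ is given by two second-order cone constraints, no polynomial-time learner exists unless $\mathsf{NP}\cap\mathsf{coNP}\subseteq\mathsf{BPP}$.*

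The formal statements are Theorem 3, Corollaries 1 and 2, and Proposition 3. The constant $M$ measures the conditioning of the signals, and it can be large when they are nearly uninformative.

### 1.2 Example Applications

Both examples are proved in Appendix D.

**Convex costs of a hidden average.** Suppose the learner pays $\Phi(\bar r_T)$ for a convex, $1$-Lipschitz function $\Phi$. Examples include the $\ell_p$ norm of machine loads that are only partly observed, and the top eigenvalue of an average of symmetric matrices. The lowest cost that can be guaranteed in the long run is
$$\Phi^\star=\sup_\mu\ \min_x\ \max_{y\sim_I\mu}\ \Phi(r(x,y)).$$
Our algorithm achieves $\mathbb E\,\Phi(\bar r_T)\le\Phi^\star+260MT^{-1/3}$.

**Repeated games with many states.** In the model of Aumann and Maschler (1995), a state $s$ is drawn from a prior $\pi$ on a finite set and revealed only to Nature. The learner then pays $G^s(i_t,j_t)\in[-1,1]$ in each round. Suppose that $H$ does not depend on the state.

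The value $\mathrm{val}_T(\pi)$ of the $T$-round game, with averaged payoffs, is at least $\mathrm{Cav}\,u(\pi)$, the concave envelope of the value $u$ of the non-revealing game. The classical upper bound goes through the martingale of posteriors and grows with the number of states (Mertens, Sorin and Zamir, 2015, Chapter V). We obtain
$$\mathrm{val}_T(\pi)\le \mathrm{Cav}\,u(\pi)+260MT^{-1/3},$$
uniformly over the number of states, the prior, and the payoff matrices.

### 1.3 Related Work

Approachability with signals goes back to Kohlberg (1975). Rustichini (1999) introduced the corresponding notion of regret. Lugosi, Mannor and Stoltz (2008) gave explicit algorithms for it, and Perchet (2011b) obtained optimal rates.

The idea of forecasting the signal distributions and responding to the forecast is due to Perchet (2011a). He uses full calibration, which causes the slow rate. Mannor, Perchet and Stoltz (2014) and Kwon and Perchet (2017) instead linearize the problem using a finite polyhedral subdivision. The former also obtain $T^{-1/5}$ for general convex targets in games with an additional piecewise bilinear structure. Like these works, we take $J$ to be finite. With infinitely many outcomes, every regret exponent in $[1/2,1]$ occurs (Lattimore, 2022).

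Defensive forecasting is due to Vovk, Takemura and Shafer (2005). Our forecaster follows the template of Farina and Perdomo (2026), who combine it with the EVI algorithm of Zhang et al. (2025). The same inequality appears in Foster and Hart (2021). Under full monitoring, Bernstein and Shimkin (2015) and Noarov et al. (2025) showed that a responding learner needs much less than full calibration.

We also use three standard tools: Lipschitz stability of linear programs in their right-hand side (Cook et al., 1986; Mangasarian and Shiau, 1987), chaining for individual sequences (Cesa-Bianchi and Lugosi, 1999), and polynomial potentials (Cesa-Bianchi and Lugosi, 2003). Our contribution is the choice of tests that makes these tools apply under partial monitoring.

## 2 Technical Overview

A convex set is an intersection of halfspaces, and each halfspace defines a scalar game $f\in\mathbb R^{I\times J}$. The learner must keep $\sum_t f(i_t,j_t)$ small for infinitely many $f$ at once.

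Suppose it holds a model $\mu$ and plays $x(\mu)$. The function $a=f(x(\mu),\cdot)$ on $J$ usually cannot be estimated from signals. Consider the linear program that maximizes $\langle a,y\rangle$ over all $y$ with the same signal distributions as $\mu$. Its value is at most zero, by the definition of a response. Its dual solution is an estimable function $v_f(\mu)\ge a$ whose mean under $\mu$ equals that value. Hence
$$f(x(\mu),j)\le v_f(\mu)_j-\mathbb E_{\tilde j\sim\mu}\big[v_f(\mu)_{\tilde j}\big].\tag{1}$$
The right side compares a test on the real outcome with the same test on a generated outcome. Outcome indistinguishability against these tests therefore implies approachability.

The dual solution can jump when $\mu$ changes. However, $f$ enters only the right-hand side of the dual program. With consistent tie-breaking, $v_f(\mu)$ is Lipschitz in $f$, uniformly in $\mu$. We can therefore write each test as a sum of increments of geometrically decreasing size. Controlling these increments separately avoids the logarithm that a union bound over one fine net would cost.

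The increments need be neither continuous nor monotone in $\mu$, so a deterministic defensive forecast need not exist. An EVI requires neither property.

## 3 Defensive Generation from Signals

We first give the forecasting routine for abstract tests. Let $N=|I||J|$ and $L\ge1$. For each level $k\ge0$, we have a nonempty index set $\mathcal C_k$ with $|\mathcal C_k|\le2^{kN}$ and arbitrary maps $d_c:\Delta(J)\to\mathbb R^J$ satisfying
$$\|d_c(\mu)\|_\infty\le4L\,2^{-k}\qquad(c\in\mathcal C_k).\tag{2}$$
For each $\mu$, all the vectors $d_c(\mu)$ lie in a subspace $V(\mu)$ that contains the all-ones vector $\mathbf 1$. The centered test
$$\bar d_c(\mu)=d_c(\mu)-\langle d_c(\mu),\mu\rangle\mathbf 1$$
also lies in $V(\mu)$, and its sup norm is at most $8L2^{-k}$.

After drawing a model $\mu_t$, the learner receives a random linear functional $\xi_t$ on $V(\mu_t)$. Conditionally on the past, $j_t$ and $\mu_t$, we require
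$$\mathbb E\,\xi_t(v)=v_{j_t},\qquad \mathbb E\|\xi_t\|^2\le w_t.\tag{3}$$
Here $\|\xi\|=\sup\{|\xi(v)|:\|v\|_\infty\le1\}$, and the numbers $w_t\ge1$ are deterministic. Put $W_T=\sum_{t\le T}w_t$.

Level $k$ and its tests are *active* in round $t$ if $k\le K_t:=\lceil\log_4t\rceil$. The quantities we want to control are
$$R_T(c)=\sum_{t\le T:\ c\text{ active}}\bar d_c(\mu_t)_{j_t},\qquad \mathrm{Gap}_T=\sum_{k\ge0}\max_{c\in\mathcal C_k}|R_T(c)|.$$

The learner cannot observe $R_t$, so it maintains an estimate $S_t$. Writing $S^{(k)}$ for the coordinates of $S$ at level $k$, define
$$\Psi(S)=\sum_{k\ge0}2^k\,\|S^{(k)}\|_{q_k}^2,\qquad q_k=2+2kN.$$
All vectors below have finitely many nonzero levels.

**Fact 1.** *For every $G:\Delta(J)\to\mathbb R^J$ and $\eta>0$, there is a finitely supported distribution $\mathcal D$ on $\Delta(J)$ such that*
$$\mathbb E_{\mu\sim\mathcal D}\big[G(\mu)_j-\langle G(\mu),\mu\rangle\big]\le\eta\qquad\text{for all }j\in J.\tag{EVI}$$
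*If $\|G(\mu)\|_\infty\le B$ for all $\mu$, such a distribution can be computed in time $\mathrm{poly}(|J|,\log(B/\eta))$ given an evaluation oracle for $G$ (Zhang et al., 2025).*

Appendix A gives the short existence proof.

> **Algorithm 1: Defensive Generation from signals**
>
> Set $S_0=0$. In round $t=1,2,\dots$:
>
> 1. Define $G_t(\mu)=\sum_{c\text{ active}}\partial_c\Psi(S_{t-1})\,d_c(\mu)$.
> 2. Find $\mathcal D_t$ solving (EVI) for $G_t$ with $\eta=1$, and draw $\mu_t\sim\mathcal D_t$.
> 3. Receive $\xi_t$. For each active $c$, set $S_t(c)=S_{t-1}(c)+\xi_t(\bar d_c(\mu_t))$.

**Proposition 1.** *Under (2) and (3), Algorithm 1 guarantees, for all $T\ge1$ and $z>0$,*
$$\big(\mathbb E\,\mathrm{Gap}_T^2\big)^{1/2}\le119L\sqrt{NW_T},\qquad \Pr\Big[\max_{t\le T}\mathrm{Gap}_t\ge z\Big]\le \frac{c_0L^2NW_T}{z^2},$$
*where $c_0$ is an absolute constant.*

*Proof.* For $q\ge2$, the function $\psi(s)=\|s\|_q^2$ satisfies
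$$\psi(s+\delta)\le\psi(s)+\langle\nabla\psi(s),\delta\rangle+(q-1)\|\delta\|_q^2;$$
see Dümbgen et al. (2010). Our choice of $q_k$ gives $|\mathcal C_k|^{2/q_k}\le2$, so $\|\delta^{(k)}\|_{q_k}^2\le2\|\delta^{(k)}\|_\infty^2$. Also, $\sum_k2^{-k}(1+2kN)=2+4N\le6N$. Consequently, if $\|\delta^{(k)}\|_\infty\le8Lb\,2^{-k}$ for all $k$, then
$$\Psi(S+\delta)\le\Psi(S)+\langle\nabla\Psi(S),\delta\rangle+768L^2Nb^2.\tag{4}$$

Apply (4) to $\delta=S_t-S_{t-1}$ with $b=\|\xi_t\|$, and condition on the past and $j_t$. By (3), the linear term has mean
$$\mathbb E_{\mu\sim\mathcal D_t}\big[G_t(\mu)_{j_t}-\langle G_t(\mu),\mu\rangle\big]\le1.$$
The conditional expected increase of $\Psi(S_t)$ is therefore at most $769L^2Nw_t\le28^2L^2Nw_t$.

Next, let $Z_t=S_t-R_t$. By (3), this is a martingale. Apply (4) to its increment with $b=\|\xi_t\|+1$. The linear term has mean zero and $\mathbb Eb^2\le4w_t$. The conditional expected increase of $\Psi(Z_t)$ is therefore at most $56^2L^2Nw_t$.

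By Cauchy–Schwarz, $\sum_k\|S^{(k)}\|_\infty\le\sqrt{2\Psi(S)}$ for every $S$. Hence
$$\mathrm{Gap}_t\le\sqrt{2\Psi(S_t)}+\sqrt{2\Psi(Z_t)}.$$
The first claim follows because $\sqrt2\,(28+56)\le119$.

For the second claim, let $X_t$ be a nonnegative process with $X_0=0$ whose conditional expected increments are at most deterministic numbers $a_t\ge0$. Optional stopping gives
$$\Pr\Big[\max_{t\le T}X_t\ge\lambda\Big]\le\frac1\lambda\sum_{t\le T}a_t.\tag{5}$$
Apply (5) to $\Psi(S_t)$ and $\Psi(Z_t)$ with $\lambda=z^2/8$. ∎

## 4 Approachability under Partial Monitoring

We prove the main result for an arbitrary nonempty family $\mathcal F\subseteq[-1,1]^{I\times J}$ of scalar games. A *response for $\mathcal F$* is a rule $\mu\mapsto(x(\mu),A(\mu))$ such that
$$f(x(\mu),y)\le0\qquad\text{for all }f\in\mathcal F\text{ and all }y\sim_{A(\mu)}\mu.\tag{6}$$
The learner's error is
$$\mathrm{Err}_T=\max\Big\{0,\ \sup_{f\in\mathcal F}\frac1T\sum_{t\le T}f(i_t,j_t)\Big\}.$$

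**Estimable functions.** For nonempty $A\subseteq I$, let
$$V_A=\mathrm{span}\{H(\sigma\mid i,\cdot):i\in A,\ \sigma\in\Sigma\}\subseteq\mathbb R^J.$$
This space contains $\mathbf 1$. Moreover, $y\sim_A\mu$ exactly when $\langle v,y\rangle=\langle v,\mu\rangle$ for all $v\in V_A$.

Use Gaussian elimination to fix a linear map $v\mapsto g^A_v$ on $V_A$ with
$$v_j=\sum_{i\in A}\sum_{\sigma\in\Sigma}g^A_v(i,\sigma)H(\sigma\mid i,j)\qquad\text{for all }j.\tag{7}$$
Let $\kappa\ge1$ be the least number such that $\|g_v^A\|_\infty\le\kappa\|v\|_\infty$ for all $A$ and $v\in V_A$.

Call $B\subseteq J$ a *basis* for $V_A$ if restriction to $B$ is a bijection from $V_A$ to $\mathbb R^B$. For $a\in\mathbb R^J$, let $E_Ba$ be the unique element of $V_A$ that agrees with $a$ on $B$. Let $L\ge1$ be the largest $\ell_\infty\to\ell_\infty$ operator norm of $E_B$, over all $A$ and all bases. The constant in our bounds is
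$$M=L\kappa|I|\sqrt N.$$

The next proposition supplies the tests. It is proved in Appendix B.

**Proposition 2.** *Fix $A$ and $\mu$, and number the outcomes $1,\dots,|J|$. For $a\in\mathbb R^J$, the vector $(\langle v,\mu\rangle,v_1,\dots,v_{|J|})$ has a unique lexicographic minimizer $\Lambda_{A,\mu}(a)$ over $\{v\in V_A:v\ge a\}$. Moreover:*

1. *$\langle\Lambda_{A,\mu}(a),\mu\rangle=\langle a,y\rangle$ for some distribution $y\sim_A\mu$.*
2. *$\Lambda_{A,\mu}(0)=0$, and $\|\Lambda_{A,\mu}(a)-\Lambda_{A,\mu}(a')\|_\infty\le L\|a-a'\|_\infty$ for all $a,a'$.*

**Algorithm description.** Define
$$v_f(\mu)=\Lambda_{A(\mu),\mu}\big(f(x(\mu),\cdot)\big).$$
Part 1 of Proposition 2 and (6) give $\langle v_f(\mu),\mu\rangle\le0$. Since $v_f(\mu)\ge f(x(\mu),\cdot)$, inequality (1) holds for all $f\in\mathcal F$.

For each $k\ge0$, partition $[-1,1]^{I\times J}$ into $2^{kN}$ dyadic cubes of side $2^{1-k}$, with each partition refining the previous one. Let $\mathcal C_k$ be the set of cubes that meet $\mathcal F$, and choose $f_c\in\mathcal F\cap c$ for each of them. For the single cube at level zero, set $d_c=v_{f_c}$. For every other cube $c$, with parent $c'$, set
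$$d_c=v_{f_c}-v_{f_{c'}}.$$
If $c$ has level $k$, then $f_c$ and $f_{c'}$ both lie in a cube of side $2^{2-k}$. Part 2 of Proposition 2 therefore gives (2), with $V(\mu)=V_{A(\mu)}$.

> **Algorithm 2: Defensive Approachability**
>
> Input: a response for $\mathcal F$ and exploration rates $\gamma_t$. In round $t$:
>
> 1. Draw $\mu_t$ using Algorithm 1 with the tests $d_c$. Put $A_t=A(\mu_t)$.
> 2. Play $i_t\sim\tilde x_t:=(1-\gamma_t)\,x(\mu_t)+\gamma_t\,\mathrm{Unif}(I)$ and observe $\sigma_t$.
> 3. Return to Algorithm 1 the functional $\xi_t(v)=g^{A_t}_v(i_t,\sigma_t)/\tilde x_t(i_t)$ if $i_t\in A_t$, and $\xi_t=0$ otherwise.

**Theorem 3.** *Run Algorithm 2 in one of the following two settings.*

- *The response is arbitrary and $\gamma_t=t^{-1/3}$. Put $\beta_T=MT^{-1/3}$.*
- *The response is $\rho$-revealing and $\gamma_t=0$. Put $\beta_T=M(\rho T)^{-1/2}$.*

*Then, against every strategy of Nature, for all $T\ge1$ and $\varepsilon>0$,*
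$$\big(\mathbb E\,\mathrm{Err}_T^2\big)^{1/2}\le130\,\beta_T,\qquad\Pr\Big[\sup_{t\ge T}\mathrm{Err}_t>\varepsilon\Big]\le\frac{c_1\beta_T^2}{\varepsilon^2},$$
*where $c_1$ is an absolute constant.*

*Proof.* By (7), $\xi_t$ is unbiased. Its conditional second moment satisfies
$$\mathbb E\|\xi_t\|^2\le\kappa^2\sum_{i\in A_t}\frac1{\tilde x_t(i)}.$$
Thus (3) holds with $w_t=\kappa^2|I|^2t^{1/3}$ in the first setting and $w_t=\kappa^2|I|^2/\rho$ in the second. In both settings,
$$L\sqrt{NW_T}\le T\beta_T.\tag{8}$$

Fix $f\in\mathcal F$. Let $c(k)\in\mathcal C_k$ be the cube containing $f$, and write $f_k=f_{c(k)}$. Then $\|f-f_{K_t}\|_\infty\le2^{1-K_t}\le2/\sqrt t$. The tests along this chain of cubes telescope:
$$\sum_{k\le K_t}d_{c(k)}=v_{f_{K_t}}.$$
Applying (1) to $f_{K_t}$ gives
$$f(x(\mu_t),j_t)\le\frac2{\sqrt t}+\sum_{k\le K_t}\bar d_{c(k)}(\mu_t)_{j_t}.$$
Summing over $t$, we get $\sum_{t\le T}f(x(\mu_t),j_t)\le4\sqrt T+\mathrm{Gap}_T$.

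It remains to pass to the realized actions. The matrices
$$U_T=\sum_{t\le T}(e_{i_t}-\tilde x_t)\,e_{j_t}^\top$$
form a martingale, and the conditional expected increments of $\|U_t\|_F^2$ are at most one. We have $\langle f,U_T\rangle\le\sqrt N\|U_T\|_F$ and $f(\tilde x_t,j_t)\le f(x(\mu_t),j_t)+2\gamma_t$. Taking the supremum over $f$ yields the pathwise bound
$$T\,\mathrm{Err}_T\le\mathrm{Gap}_T+\sqrt N\,\|U_T\|_F+4\sqrt T+2\sum_{t\le T}\gamma_t.\tag{9}$$

By Proposition 1 and (8), the first term has $L^2$ norm at most $119T\beta_T$. The second has $L^2$ norm at most $\sqrt{NT}\le T\beta_T$. The last two sum to at most $7T\beta_T$. This proves the first claim.

For the second claim, we may assume $\varepsilon>28\beta_T$, since otherwise it is trivial for $c_1\ge28^2$. Fix $n\ge T$. For $n\le t\le2n$, the last two terms of (9) at time $t$ sum to at most $14n\beta_n\le\varepsilon n/2$. Hence $\mathrm{Err}_t>\varepsilon$ forces $\mathrm{Gap}_t$ or $\sqrt N\|U_t\|_F$ to exceed $\varepsilon n/4$.

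By Proposition 1, (5) and (8), this happens for some $t\in[n,2n]$ with probability $O(\beta_n^2/\varepsilon^2)$. These bounds form a geometric series over $n=T,2T,4T,\dots$, which completes the proof. ∎

### 4.1 Arbitrary Convex Targets

**Corollary 1.** *Let the payoffs lie in the unit ball of a real normed space, and let $C$ be a closed convex set with a response. In either setting of Theorem 3, the learner can guarantee*
$$\big(\mathbb E\,\mathrm{dist}(\bar r_T,C)^2\big)^{1/2}\le260\,\beta_T,\qquad\Pr\Big[\sup_{t\ge T}\mathrm{dist}(\bar r_t,C)>\varepsilon\Big]\le\frac{4c_1\beta_T^2}{\varepsilon^2}.$$

*Proof.* Let $C'$ be the intersection of $C$ with the convex hull of the payoffs. This set is nonempty, compact and convex, and the response for $C$ is also a response for $C'$. For each $\lambda$ in the dual unit ball, put
$$f_\lambda(i,j)=\tfrac12\Big(\lambda(r(i,j))-\max_{z\in C'}\lambda(z)\Big)\in[-1,1].$$
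These games satisfy (6). By the separation theorem,
$$\mathrm{dist}(\bar r_T,C)\le\mathrm{dist}(\bar r_T,C')=\sup_{\|\lambda\|_*\le1}\Big(\lambda(\bar r_T)-\max_{z\in C'}\lambda(z)\Big)=2\,\mathrm{Err}_T.$$
Now apply Theorem 3. ∎

Together with Perchet's characterization, this proves Theorem 1.

### 4.2 Running Time

For a polytope, the response need not be supplied, because it can be found by linear programming. We count arithmetic operations, including roots, and calls to a solver for linear programs of polynomial size.

**Corollary 2.** *Suppose that $\mathcal F$ is finite and has a response, and that $H$ and $\mathcal F$ are rational with total encoding length $\ell$. The first setting of Theorem 3 can be implemented with $\mathrm{poly}(\ell,\log t)$ operations and solver calls in round $t$. If the signals do not depend on the action, the same holds for the second setting with $\rho=1/|I|$.*

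*Proof.* Given $\mu$, solve the linear system
$$x\in\Delta(I),\qquad v^f\in V_I,\quad v^f\ge f(x,\cdot),\quad\langle v^f,\mu\rangle\le0\quad(f\in\mathcal F).$$
Any response remains a response when $A(\mu)$ is enlarged to $I$, so Proposition 2 shows that this system is feasible. Conversely, for any solution and any $y\sim_I\mu$,
$$f(x,y)\le\langle v^f,y\rangle=\langle v^f,\mu\rangle\le0.$$
A deterministic solver therefore defines a response $x(\mu)$ with $A(\mu)=I$. For action-independent signals, replace $A(\mu)$ by one most likely action.

Each $v_f(\mu)$ is computed with $|J|+1$ linear programs, and at most $|\mathcal F|(K_t+1)$ tests are active. Hence $G_t$ can be evaluated within the stated budget.

By Cramer's rule, $L,\kappa\le2^{\mathrm{poly}(\ell)}$. In both settings $\|\xi_t\|\le\kappa|I|t^{1/3}$. The entries of $S_t$, and the values of $G_t$, are therefore bounded by $2^{\mathrm{poly}(\ell)}\mathrm{poly}(t)$. Fact 1 now solves (EVI) with $\mathrm{poly}(\ell,\log t)$ operations and evaluations. ∎

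For a general target in $\mathbb R^d$ and a known horizon $T$, we can apply Corollary 2 to a $T^{-1/2}$-net of the dual ball, given the support function of $C'$. The resulting time is polynomial for fixed $d$. In unbounded dimension there is an obstruction, proved in Appendix C.

**Proposition 3.** *Consider games with deterministic, action-independent signals and an approachable target that is a product of two second-order cones. Suppose a randomized algorithm, given such a game and $\varepsilon>0$, plays for a predetermined number of rounds, guarantees expected Euclidean distance at most $\varepsilon$, and runs in total time polynomial in the input size and $1/\varepsilon$. Then $\mathsf{NP}\cap\mathsf{coNP}\subseteq\mathsf{BPP}$.*

For these signal structures one can take $L=\kappa=1$. Corollary 1 then shows that polynomially many rounds suffice, so the obstruction is purely computational.

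## References

- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. *JMLR*, 2015.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Ann. Statist.*, 1999.
- N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 2003.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.
- W. Cook, A. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Math. Programming*, 1986.
- L. Dümbgen, S. van de Geer, M. Veraar and J. Wellner. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 2010.
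- G. Farina and J. C. Perdomo. Defensive Generation. arXiv preprint, 2026.
- D. Foster and S. Hart. Forecast hedging and calibration. *J. Political Economy*, 2021.
- E. Kohlberg. Optimal strategies in repeated games with incomplete information. *Int. J. Game Theory*, 1975.
- J. Kwon and V. Perchet. Online learning and Blackwell approachability with partial monitoring: optimal convergence rates. *AISTATS*, 2017.
- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.
- G. Lugosi, S. Mannor and G. Stoltz. Strategies for prediction under imperfect monitoring. *Math. Oper. Res.*, 2008.
- O. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control Optim.*, 1987.
- S. Mannor, V. Perchet and G. Stoltz. Set-valued approachability and online learning with partial monitoring. *JMLR*, 2014.
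- J.-F. Mertens, S. Sorin and S. Zamir. *Repeated Games*. Cambridge University Press, 2015.
- G. Noarov, R. Ramalingam, A. Roth and S. Xie. High-dimensional prediction for sequential decision making. *ICML*, 2025.
- V. Perchet. Approachability of convex sets in games with partial monitoring. *J. Optim. Theory Appl.*, 2011a.
- V. Perchet. Internal regret with partial monitoring: calibration-based optimal algorithms. *JMLR*, 2011b.
- A. Rustichini. Minimizing regret: the general case. *Games Econom. Behav.*, 1999.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm. Expected variational inequalities. *ICML*, 2025.

## A Existence of EVI Solutions

Let $Q$ be the convex hull of the vectors $G(\mu)-\langle G(\mu),\mu\rangle\mathbf 1$. It suffices to show that $Q$ meets the open set $(-\infty,\eta)^J$.

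If it does not, a nonzero vector $y$ separates the two sets, with $Q$ on the upper side. Since the open set is unbounded below in every coordinate, $y\ge0$. After normalizing, $y\in\Delta(J)$ and $\langle y,z\rangle\ge\eta$ for all $z\in Q$. But the vector generated by $\mu=y$ has inner product zero with $y$, a contradiction. ∎

## B Proof of Proposition 2

Write $V=V_A$, and perturb the objective to
$$\mu_\tau=\mu+(\tau,\tau^2,\dots,\tau^{|J|}).$$
For a basis $B$ and $j\in B$, define $y^B_j(\tau)=\langle E_Be_j,\mu_\tau\rangle$. Every $v\in V$ equals $\sum_{j\in B}v_jE_Be_j$, so
$$\langle v,\mu_\tau\rangle=\sum_{j\in B}y_j^B(\tau)\,v_j\qquad(v\in V).\tag{10}$$

Each $y_j^B$ is a nonzero polynomial, because its coefficient of $\tau^j$ is one. Choose $\tau_0>0$ so that none of these finitely many polynomials vanishes on $(0,\tau_0]$. Call $B$ *good* if all its polynomials are positive on that interval. This property does not depend on $a$.

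**Existence and uniqueness.** Fix $a$, and minimize $\langle v,\mu_{\tau_0}\rangle$ over $v\in V$ with $v\ge a$. This program is feasible because $\mathbf 1\in V$, and it is bounded because $\mu_{\tau_0}\ge0$. The coordinate functionals span the dual of $V$, so the program has a basis that is both primal and dual feasible. That is, some $B$ satisfies $E_Ba\ge a$ and $y^B(\tau_0)\ge0$. This basis is good.

Now let $B$ be any good basis with $E_Ba\ge a$, and let $v\ne E_Ba$ be feasible. The restriction of $v-E_Ba$ to $B$ is nonnegative and nonzero. By (10),
$$\langle v-E_Ba,\mu_\tau\rangle>0\qquad\text{for all }\tau\in(0,\tau_0].$$
The first nonzero coefficient of this polynomial is therefore positive. This says exactly that $E_Ba$ is the unique lexicographic minimizer. We have shown that
$$\Lambda_{A,\mu}(a)=E_Ba\quad\text{whenever }B\text{ is good and }E_Ba\ge a,\tag{11}$$
and that such a basis exists for every $a$.

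**Part 1.** Take $B$ as in (11). Set $y_j=y_j^B(0)$ for $j\in B$, and $y_j=0$ otherwise. Since $B$ is good, $y\ge0$. By (10), $y$ and $\mu$ agree on $V$. Taking $v=\mathbf 1$ shows that $y$ is a distribution, and so $y\sim_A\mu$. Because $y$ is supported on $B$,
$$\langle\Lambda_{A,\mu}(a),\mu\rangle=\langle E_Ba,y\rangle=\langle a,y\rangle.$$

**Part 2.** Equation (11) gives $\Lambda_{A,\mu}(0)=0$. The closed convex cones $\{a:E_Ba\ge a\}$, for good $B$, cover $\mathbb R^J$. On each of them, $\Lambda_{A,\mu}$ equals a linear map of norm at most $L$. The segment from $a$ to $a'$ splits into finitely many closed subsegments, each contained in one cone. Summing over these subsegments gives the Lipschitz bound. ∎

## C Proof of Proposition 3

Fix a language in $\mathsf{NP}\cap\mathsf{coNP}$, and reduce both it and its complement to Max-Cut. An input yields two graphs, which we pad to a common vertex set $[n]$, and thresholds $1\le k_1,k_2\le n^2$. For exactly one $b\in\{1,2\}$, graph $b$ has a cut of size at least $k_b$. Identifying this $b$ decides the input.

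Let $P_b$ be the signed edge-vertex incidence matrix of graph $b$. For $z\in\{\pm1\}^n$, the quantity $\|P_bz\|_2^2$ is four times the size of the cut defined by $z$. Choose a rational $\theta_b\ge0$ of polynomial bit length with
$$4k_b-4\le\theta_b^2\le4k_b-2.$$

**The game.** Outcomes are pairs $(l,s)\in[n]\times\{\pm1\}$, and the signal is $l$. Actions are pairs $(b,h)\in\{1,2\}\times[n]$. Payoffs have two blocks. Action $(b,h)$ receives
$$\big(sP_be_l,\ \theta_b\mathbf 1\{l=h\}\big)$$
in block $b$, and zero in the other block. The target requires each block $(w,u)$ to satisfy $\|w\|_2\le u$. The payoffs have norm $O(n)$, so rescaling them to the unit ball changes the accuracy by only a polynomial factor.

**The target is approachable.** Let $p$ be a signal distribution. Choose the graph $b$ with no large cut, and choose $h$ maximizing $p_h$. For any $y$ with signal distribution $p$, put $z_l=y(l,+1)-y(l,-1)$. Then $\|z\|_\infty\le p_h$. A convex function on a cube is maximized at a vertex, so $\|P_bz\|_2\le\theta_bp_h$. The expected payoff in block $b$ is $(P_bz,\theta_bp_h)$, which lies in the cone.

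**A learner identifies the graph.** Now let $b$ be the graph with a large cut $z^\star$. Suppose Nature draws each $l_t$ independently and uniformly, and sets $s_t=z^\star_{l_t}$. Let $\alpha$ be the expected fraction of rounds in which the learner plays block $b$. That block of $\mathbb E\,\bar r_T$ equals $\frac\alpha n(P_bz^\star,\theta_b)$, and
$$\|P_bz^\star\|_2-\theta_b\ge\sqrt{4k_b}-\sqrt{4k_b-2}\ge\frac1{2n}.$$
The distance from $(w,u)$ to the cone is at least $(\|w\|_2-u)/\sqrt2$. By Jensen's inequality, the learner's expected distance is at least $\alpha/(2\sqrt2\,n^2)$. A guarantee of $\varepsilon=1/(12n^2)$ therefore forces $\alpha<1/4$.

The signals are independent and uniform whatever $z^\star$ is, so we can simulate the learner without knowing the cut. The block it plays in a uniformly random round identifies the graph with no large cut with probability at least $3/4$. ∎

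## D Details of the Examples

**Convex costs.** The set $C=\{z:\Phi(z)\le\Phi^\star\}$ has a response by the definition of $\Phi^\star$. Since $\Phi(z)\le\Phi^\star+\mathrm{dist}(z,C)$, Corollary 1 gives the stated bound. No lower sublevel set has a response, so none is approachable, by Perchet's theorem.

**Repeated games.** After discarding null states, assume that $\pi$ has full support. The non-revealing value at a prior $q$ is
$$u(q)=\max_\mu\ \max_{(y^s):\,y^s\sim_I\mu}\ \min_x\ \sum_sq_sG^s(x,y^s).$$
Take a supporting hyperplane of $\mathrm{Cav}\,u$ at $\pi$. This gives a vector $b$ with $\langle b,q\rangle\ge u(q)$ for all $q$ and $\langle b,\pi\rangle=\mathrm{Cav}\,u(\pi)$.

Fix $\mu$, and put $\phi_s(x)=\max_{y\sim_I\mu}G^s(x,y)$, which is convex in $x$. Two applications of the minimax theorem give
$$\min_x\max_s\big(\phi_s(x)-b_s\big)=\max_q\min_x\sum_sq_s\big(\phi_s(x)-b_s\big)\le\max_q\big(u(q)-\langle b,q\rangle\big)\le0.$$
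Since $\phi_s\le1$, this conclusion still holds with $b'_s=\min\{b_s,1\}$ in place of $b_s$. Also $b_s'\ge-1$, because $u\ge-1$. Thus the games $f_s=(G^s-b'_s)/2$ lie in $[-1,1]^{I\times J}$ and have a response.

By Theorem 3, the learner's expected average payment in state $s$ is at most $b_s+260MT^{-1/3}$. Averaging over $s\sim\pi$ proves the claim. ∎
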